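\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,lmodern}

\newcommand{\capa}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\kl}[2]{D_{\rm KL}\left[#1\parallel#2\right]}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Information capacity of an Ising array in the weak-signal limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive weak-signal laws for the Shannon capacity of a channel with cooperative noise: a nearest-neighbor ferromagnetic Ising array in equilibrium. The input is a site-dependent field of amplitude at most $\eps$, the output is the spin configuration, and the array size tends to infinity before $\eps\to0$. On the square lattice the capacity per site is asymptotically proportional to $\eps^2$ in the disordered phase, as the Fisher information predicts, and to $\eps^{16/15}$ at the critical point. Throughout the ordered phase it is of order $\eps^{5/3}$, up to logarithmic factors, and this rate is reached by encoding in the shapes of domain walls. The Fisher approximation thus fails there by an unbounded factor, although the Fisher matrix decays exponentially. The best planar capacity over all couplings is of order $\eps^{16/15}$, and requires a coupling within $O(\eps^{8/15})$ of the critical one. In every dimension $d\ge2$, each fixed noncritical coupling is outperformed, by a power of $\eps$, by couplings that tend to the critical one.
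\end{abstract}

\maketitle

\section{Introduction}

Shannon capacity measures how many signals a noisy system can reliably distinguish. It can seldom be calculated, and much of what is known about nonlinear channels comes from limiting regimes. For weak inputs to a memoryless channel it is governed by the Fisher information \cite{ibragimov}. Kostal and Lansky \cite{koslan} and Kostal \cite{kostal} showed that, for a fixed number of dependent responses, the mutual information is
\begin{equation}
I\approx\tfrac12\,{\rm tr}\,[\mathbf J\,\mathbf C_\Theta],
\label{eq:fisher}
\end{equation}
where $\mathbf J$ is the Fisher information matrix and $\mathbf C_\Theta$ is the input covariance. Quadratic laws are also known for finite-state channels \cite{soriaga,hpfister}. In the examples of Ref.~\cite{kostal}, the capacity per unit power obtained from Eq.~(\ref{eq:fisher}) diverges at a threshold value of the noise correlation. This suggests three questions. What replaces Eq.~(\ref{eq:fisher}) when the Fisher information diverges? Is such a threshold the best operating point? Does a finite Fisher information per response guarantee that Eq.~(\ref{eq:fisher}) gives the capacity of a large system?

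These questions are most pressing for arrays of coupled units. The Ising model with the stimulus acting as a field is a standard description of receptor lattices \cite{duke} and of neuronal populations \cite{tkacik}. Its Fisher information is the susceptibility, which diverges at the critical point. Whether living systems benefit from criticality has been debated at length \cite{mora,sipling}. The closest work we know of optimizes mutual information numerically in small networks \cite{tkacik}, studies transmission between two spins of a lattice \cite{meijers}, or treats mean-field sensors \cite{vennettilli,wang}. We are not aware of rigorous weak-signal laws for the capacity of a lattice array at or beyond its phase transition.

In this paper we answer the three questions for the equilibrium ferromagnet on the square lattice. With coupling $\beta$, susceptibility $\chi$ and input amplitude $\eps\to0$, the capacity per site of the infinite array is
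\begin{equation}
\capa(\beta,\eps)=
\begin{cases}
(\chi/2+o(1))\,\eps^2, & \beta<\beta_c,\\
(\kappa+o(1))\,\eps^{16/15}, & \beta=\beta_c,\\
\eps^{5/3+o(1)}, & \beta>\beta_c,
\end{cases}
\label{eq:summary}
\end{equation}
where $0<\kappa<\infty$. Every coupling that attains a fixed fraction of the best capacity lies within $O(\eps^{8/15})$ of $\beta_c$. The last line of Eq.~(\ref{eq:summary}) answers the third question in the negative. In higher dimensions we prove bounds which show that no fixed noncritical coupling is optimal for weak signals.

The exponent $16/15$ is that of the critical free energy in a uniform field \cite{cgn14}. The exponent $5/3$ combines the scale $\eps^{-1}$, at which a field competes with surface tension \cite{schonmann}, with the scale $\eps^{-2/3}$ known from a single interface pressed against a wall \cite{velenik,iosv}. A capacity bound, however, must control all inputs, with arbitrary signs and arbitrarily many interfaces. Our main technical result is a variational formula for the free energy of the planar ordered phase. Its error is $\eps^{5/3}$ per site, up to a logarithm, uniformly over all fields of amplitude at most $\eps$.

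\section{Measures of information}

Let $d\ge2$, $V=\{1,\dots,N\}^d$ and $n=N^d$. The response is $\sigma\in\{-1,1\}^V$. Without input its distribution is $\mu(\sigma)\propto\exp(\beta\sum\sigma_x\sigma_y)$, where $\beta\ge0$, the sum is over nearest-neighbor pairs, and the spins outside $V$ equal $+1$. The channel is
\begin{equation}
f(\sigma|\theta)=\mu_\theta(\sigma)=\mu(\sigma)\,e^{\theta\cdot\sigma-\Lambda(\theta)},
\qquad \theta\in[-\eps,\eps]^V,
\label{eq:channel}
\end{equation}
where $\Lambda$ is the normalizing free energy. We write $\E_\theta$ for the expectation under $\mu_\theta$, and $D_\theta=\kl{\mu_\theta}{\mu}=\theta\cdot\E_\theta\sigma-\Lambda(\theta)$. The Fisher matrix $\mathbf J(\theta)$ is the covariance matrix of $\sigma$ under $\mu_\theta$.

The capacity per site and per independent observation is $n^{-1}\max I(\Theta;\sigma)$, in nats, where the maximum is over all distributions of the input $\Theta$. We let $\capa(\beta,\eps)$ be any limit point of this quantity as $N\to\infty$. Every statement below holds for every choice of limit points.

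Terms written $o(n)$ or $O(N)$ refer to $N\to\infty$ at fixed $\beta$ and $\eps$, and are uniform in the input. The letters $c,C$ denote positive constants independent of $\eps$ and $N$, and $\asymp$ denotes equality up to such constants. We put $\lambda=\ln(1/\eps)$. We often use the entropy inequality
\begin{equation}
\E_\nu F\le\kl{\nu}{\nu'}+\ln\E_{\nu'}e^F .
\label{eq:dv}
\end{equation}

The capacity will be related to zero-field quantities. Let $\mu^0$ and $\mu^+$ be the free and plus states on $\mathbb Z^d$, and let $B_k=[-k,k]^d\cap\mathbb Z^d$. Define
\[
G(x)=\E_{\mu^0}\sigma_0\sigma_x,\qquad \chi_k=\sum_{x\in B_k}G(x),\qquad \chi=\chi_\infty .
\]
Let $m_k$ be the mean of $\sigma_0$ in $B_k$ with plus boundary condition, and let $m_*=\lim m_k$. Then $m_*>0$ for $\beta>\beta_c$, while for $\beta<\beta_c$ the sequence $m_k$ decays exponentially and $\chi<\infty$ \cite{abf,dct}. By the Griffiths inequalities, $G$ and $m_k$ increase with $\beta$, and $G(x)\le m_k^2$ if $|x|_\infty>2k+1$.

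Fields of arbitrary sign are handled by two inequalities of Ding, Song and Sun \cite[Theorem~1.1 and Corollary~1.3]{dss}. In any finite domain $D$, with any field and boundary condition,
\begin{equation}
0\le{\rm Cov}(\sigma_x,\sigma_y)\le G(x-y),
\label{eq:cov}
\end{equation}
the lower bound being the FKG inequality. For any field $\theta$, the means under plus and minus boundary conditions satisfy
\begin{equation}
\langle\sigma_x\rangle^+_{D,\theta}-\langle\sigma_x\rangle^-_{D,\theta}\le2m_k
\qquad\text{if } x+B_k\subset D.
\label{eq:infl}
\end{equation}

For $d=2$ put $\xi=\max\{1,|\beta-\beta_c|^{-1}\}$. The following estimates hold with constants independent of $\beta$; see Refs.~\cite{mccoy,chi,dhn} and \cite[Theorems~1.3, 1.4 and~1.11]{dcm}:
\begin{equation}
\begin{aligned}
\beta<\beta_c:&\quad \chi\le C\xi^{7/4};\\
\beta=\beta_c:&\quad G(x)\sim{\rm const}\,|x|^{-1/4},\qquad m_k\le Ck^{-1/8};\\
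\beta>\beta_c:&\quad m_*\asymp\xi^{-1/8},\qquad m_k\le C(k^{-1/8}+\xi^{-1/8}).
\end{aligned}
\label{eq:planar}
\end{equation}

\section{Information transfer by weak signals}

\subsection{Upper bound from a description of the response}

Tile $\mathbb Z^d$ by cubes of side $r$, called blocks. For a block $Q$, let $\hat Q$ be the concentric cube of side $3r$. For $x\in Q\cap V$ define the local magnetization
\[
g_x(\sigma)=\E_0[\sigma_x\,|\,\sigma_y,\ y\notin\hat Q].
\]
The first lemma bounds the information by the cost of describing $g$ approximately.

\begin{lem}\label{lem:upper}
Let $U$ be any function of $\sigma$, with entropy $H(U)$, and let $a(U)\in\mathbb R^V$. For every input distribution,
\begin{equation}
I(\Theta;\sigma)\le2H(U)+2\eps\,\E\|g-a(U)\|_1+C\eps^2\chi_{2r}\,n,
\label{eq:upper}
\end{equation}
where $C$ depends only on $d$. Moreover, $|\E_\theta\sigma_x-\E_\theta g_x|\le\eps\chi_{2r}$.
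\end{lem}

The proof is in Appendix~\ref{app:general}. Away from the boundary $|g_x|\le m_r$. Since $\Lambda(\theta)\ge\theta\cdot\E_0\sigma$, the last assertion of the lemma gives
\begin{equation}
I(\Theta;\sigma)\le\max_\theta D_\theta\le(2\eps m_r+\eps^2\chi_{2r})\,n+o(n).
\label{eq:Dbound}
\end{equation}

\subsection{Reduction to a finite cube}

Let $K$ be a cube of side $k$. Denote by $\Gamma_k$ the total capacity of the channel with input $\theta\in[-\eps,\eps]^K$ and output distribution proportional to $\mu^0(\sigma_K)e^{\theta\cdot\sigma_K}$. The next lemma, also proved in Appendix~\ref{app:general}, compares the array with independent copies of this channel.

\begin{lem}\label{lem:cube}
For all $k,t\ge1$,
\begin{equation}
\capa\ge\frac{\Gamma_k-16\,\eps k^dm_t}{(k+2t)^d},
\qquad
\left|\capa-\frac{\Gamma_k}{k^d}\right|\le\frac{32\,d\,\eps}{k}\sum_{j=0}^km_j .
\label{eq:cube}
\end{equation}
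\end{lem}

\subsection{Simple lower bound from a binary input}

Apply to $K$ the constant field $\pm\eps$ with equal probabilities, and put $M=\sum_{x\in K}\sigma_x$. Observing the response lowers the entropy of the sign by $\psi(\eps M)$, where
\[
\psi(t)=t\tanh t-\ln\cosh t\ge t^2/2-t^4/4.
\]
The response has density proportional to $\cosh\eps M$ with respect to $\mu^0$. Both this density and $\psi(\eps M)$ increase with $|M|$, so $\Gamma_k\ge\E_{\mu^0}\psi(\eps M)$. The Lebowitz inequality \cite{lebowitz} gives $\E_{\mu^0}M^4\le3(\E_{\mu^0}M^2)^2$. With $v_k=\eps^2\sum_{x,y\in K}G(x-y)$ we obtain
\begin{equation}
\Gamma_k\ge\tfrac12v_k-\tfrac34v_k^2,
\qquad
\Gamma_k\ge\tfrac14\min\{v_k,\tfrac13\}.
\label{eq:binary}
\end{equation}
The second bound follows from the first by reducing the amplitude if $v_k>1/3$.

\section{Results for selected lattices}

\subsection{Arrays of any dimension}

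\begin{thm}\label{thm:general}
Let $d\ge2$ and $\eps\to0$.

(a) For fixed $\beta<\beta_c$, $\capa(\beta,\eps)=(\chi/2+o(1))\,\eps^2$. The bound $\capa\le\chi\eps^2/2$ holds for all $\eps$.

(b) For fixed $\beta>\beta_c$, $\capa(\beta,\eps)\le C\eps^{2-1/d}\lambda^d$, where $C$ depends on $\beta$ and $d$.

(c) There are couplings $\beta_\eps<\beta_c$ with $\beta_\eps\to\beta_c$ and $\capa(\beta_\eps,\eps)\ge c\,\eps^{2-2/(d+1)}\lambda^{-d}$.
\end{thm}

Since $2/(d+1)>1/d$, every fixed noncritical coupling loses a power of $\eps$ against $\beta_\eps$. No assumption on critical exponents is needed, so the conclusion includes $d=3$. Part (b) is proved in Appendix~\ref{app:ordered}.

\begin{proof}[Proof of (a)]
By Eq.~(\ref{eq:cov}), $D_\theta=\int_0^1t\,\theta\cdot\mathbf J(t\theta)\theta\,dt\le\chi\eps^2n/2$. Conversely, take $k=\lfloor\lambda^3\rfloor$ and $t=\lfloor\lambda^2\rfloor$. Then $m_t=o(\eps)$ and $v_k=(\chi+o(1))\eps^2k^d\to0$. Equations~(\ref{eq:cube}) and~(\ref{eq:binary}) give the lower bound.
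\end{proof}

\begin{proof}[Proof of (c)]
We choose the coupling by a finite-size criterion, as in Refs.~\cite{simon,dct}. Let $Y_j(\beta)$ be the sum of $\langle\sigma_0\sigma_y\rangle$ over $|y|_\infty=j$, calculated in $B_j$ with free boundary condition. The Simon--Lieb inequality \cite{simon} gives $m_t\le Y_jm_{t-j}$, and hence $m_t\le Y_j^{\lfloor t/j\rfloor}$. Thus $Y_j(\beta_c)\ge1$, since otherwise $m_*$ would vanish slightly above $\beta_c$. Also $Y_j(0)=0$.

Put $L=\lceil\eps^{-2/(d+1)}\rceil$. By continuity there is $\beta_\eps<\beta_c$ with $\min_{1\le j\le L}Y_j(\beta_\eps)=1/2$. At this coupling $\chi_L\ge L/2$, which forces $\beta_\eps\to\beta_c$. For $k=3L$ we have $v_k\ge\eps^2L^d\chi_L\ge1/2$, so $\Gamma_k\ge1/12$. For $t=L\lceil3\lambda\rceil$ we have $m_t\le2^{-3\lambda}\le\eps^2$, so $\eps k^dm_t\to0$. Equation~(\ref{eq:cube}) yields $\capa\ge c(L\lambda)^{-d}$.
\end{proof}

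\subsection{The planar array near its critical point}

\begin{thm}\label{thm:critical}
Let $d=2$. There is $\kappa\in(0,\infty)$ such that
\begin{equation}
\capa(\beta_c,\eps)=(\kappa+o(1))\,\eps^{16/15}.
\label{eq:critical}
\end{equation}
There is an absolute constant $C$ such that, for all small $\eps$ and all $\beta\ge0$,
\begin{equation}
\capa(\beta,\eps)\le C\eps^{16/15}\min\{1,(\eps^{8/15}\xi)^{3/4}\}.
\label{eq:window}
\end{equation}
Consequently $\sup_\beta\capa(\beta,\eps)\asymp\eps^{16/15}$, and any coupling that attains a fixed positive fraction of this supremum satisfies $|\beta-\beta_c|=O(\eps^{8/15})$.
\end{thm}

Put $L=\eps^{-8/15}$, so that $\eps L^{15/8}=1$ and $L^{-2}=\eps^{16/15}$. At $\beta_c$ take $k=\lceil L\rceil$ and $t=\lceil AL\rceil$. By Eq.~(\ref{eq:planar}), $v_k\ge c$ and $\eps k^2m_t\le CA^{-1/8}$. For a large constant $A$, Eqs.~(\ref{eq:cube}) and~(\ref{eq:binary}) give
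\begin{equation}
\capa(\beta_c,\eps)\ge cL^{-2}.
\label{eq:critlower}
\end{equation}
The existence of $\kappa$ is proved in Appendix~\ref{app:critical}, and Eq.~(\ref{eq:window}) in Appendix~\ref{app:ordered}.

The length $L$ is the size at which Eq.~(\ref{eq:fisher}) predicts about one nat for a constant binary input. The array transmits a number of nats of order one per cell of that size. The divergence of the Fisher information therefore changes the exponent of the capacity, without making the channel noiseless.

\subsection{The planar array in the ordered phase}

\begin{thm}\label{thm:ordered}
Let $d=2$ and fix any $\beta>\beta_c$. There are $c,C>0$, depending on $\beta$, such that for all small $\eps$
\begin{equation}
c\,\eps^{5/3}\lambda^{-1/3}\le\capa(\beta,\eps)\le C\eps^{5/3}\lambda^{2/3}.
\label{eq:ordered}
\end{equation}
\end{thm}

In this phase the entries of $\mathbf J(0)$ decay exponentially, uniformly in $N$, because the GHS inequality bounds them by the truncated correlations of $\mu^+$. Equation~(\ref{eq:fisher}) would therefore give $\capa=O(\eps^2)$. Theorem~\ref{thm:ordered} shows that the limits $\eps\to0$ and $N\to\infty$ cannot be exchanged.

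The mechanism can be described heuristically. Stripes of alternating field, of width of order $1/\eps$, create domain walls with length of order $\eps$ per site. Over a distance $\ell$ a wall fluctuates by $\sqrt\ell$. The field controls a displacement of that size once $\eps\ell^{3/2}$ is of order one. Each piece of wall of length $\eps^{-2/3}$ then carries about one nat, which gives $\eps\cdot\eps^{2/3}$ nats per site. Appendix~\ref{app:walls} proves, up to the logarithms in Eq.~(\ref{eq:ordered}), that this code works and that no input does better.

\section{Conclusions}

For the equilibrium Ising array on the square lattice, the Fisher approximation gives the weak-signal capacity in the disordered phase and nowhere else. At the critical point the exponent is $16/15$, and the near-optimal couplings lie in the critical window. In the ordered phase the exponent is $5/3$. A weak input there creates domain walls that are absent from the undriven array, so the Fisher matrix at zero input does not account for the information they carry.

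Several questions remain open. We have not calculated $\kappa$, and the two sides of Eq.~(\ref{eq:ordered}) differ by one factor of $\ln(1/\eps)$. For $d\ge3$ we have not determined the exponents at or above $\beta_c$. Nor have we proved there that the maximizing coupling converges to $\beta_c$, which would follow from a version of Theorem~\ref{thm:general}(b) uniform in $\beta$. Finally, our capacity is counted per equilibrium observation. A capacity per unit time would also involve the relaxation time, which can move the optimum away from criticality \cite{meijers}.

\appendix

\section{Proofs of the general bounds}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
We combine a conditional form of the symmetrized divergence bound \cite{aminian} with the selection bound of Russo and Zou \cite{russo}.

Put $\bar\theta_u=\E[\Theta|U=u]$. Given $U=u$, the channel again has the form~(\ref{eq:channel}), with $\mu(\cdot|U=u)$ in place of $\mu$ and a convex free energy $\Lambda_u$. Its mutual information is at most the mean divergence from the output at $\bar\theta_u$, namely
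\[
\E[(\Theta-\bar\theta_u)\cdot\sigma-\Lambda_u(\Theta)+\Lambda_u(\bar\theta_u)\,|\,U=u].
\]
By Jensen's inequality, and because $\E[(\Theta-\bar\theta_U)\cdot a(U)]=0$,
\begin{equation}
I(\Theta;\sigma)\le H(U)+\E[(\Theta-\bar\theta_U)\cdot(\sigma-a(U))].
\label{eq:sym}
\end{equation}
Define $g^\theta$ like $g$, with $\E_\theta$ in place of $\E_0$. Interpolating the field and using Eq.~(\ref{eq:cov}) gives $|g^\theta_x-g_x|\le\eps\chi_{2r}$. This proves the last assertion of the lemma. Now write
\[
\sigma-a=(\sigma-g^\Theta)+(g^\Theta-g)+(g-a).
\]
The last two terms contribute at most $2\eps^2\chi_{2r}n+2\eps\E\|g-a(U)\|_1$ to Eq.~(\ref{eq:sym}).

For fixed $\theta$ and $u$ let $X_u=(\theta-\bar\theta_u)\cdot(\sigma-g^\theta)$. Divide the blocks into $4^d$ classes, so that the cubes $\hat Q$ of one class are disjoint and nonadjacent. Given the spins outside these cubes, the contributions of their blocks to $X_u$ are independent and centered under $\mu_\theta$. By Eq.~(\ref{eq:cov}), the logarithmic moment generating function of each contribution has second derivative at most $4\eps^2\chi_r|Q\cap V|$ everywhere. H\"older's inequality over the classes gives $\ln\E_\theta e^{X_u}\le C\eps^2\chi_rn$. If $p$ is the marginal distribution of $U$, then
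\[
\E_\theta[X_U+\ln p(U)]\le\ln\sum_up(u)\,\E_\theta e^{X_u}\le C\eps^2\chi_rn.
\]
Averaging over $\theta$ bounds the remaining term by $H(U)+C\eps^2\chi_rn$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Consider two channels of the form~(\ref{eq:channel}) on the same set of sites, with free energies $\Lambda$ and $\Lambda'$. Suppose that for every admissible $\theta$ their outputs can be coupled with $\E\|\sigma-\sigma'\|_1\le W$. Then $\|\nabla\Lambda-\nabla\Lambda'\|_1\le W$. For an input distribution $\pi$,
\[
I=-\E\ln\int e^{(\theta'-\Theta)\cdot\sigma-\Lambda(\theta')+\Lambda(\Theta)}\,\pi(d\theta').
\]
Replacing $\sigma$ by $\sigma'$ changes this expression by at most $2\eps W$, and so does replacing $\Lambda$ by $\Lambda'$. The two capacities thus differ by at most $4\eps W$.

Tile $V$, up to $o(n)$ sites, by cubes $D$ of side $k+2t$ with central cubes $K$ of side $k$. Restrict the input to the central cubes, whose spins then form a sufficient statistic. Compare this channel with the product of the channels defining $\Gamma_k$.

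By the Markov and FKG properties, both output laws lie stochastically between the products of the minus and of the plus measures on the cubes $D$ with field $\theta$. Couple both monotonically to one sample of the plus product. By Eq.~(\ref{eq:infl}), $\E|\sigma_x-\sigma'_x|\le4m_j$ whenever $x+B_j\subset D$. Taking $j=t$ proves the first bound, since capacity is additive over independent channels.

For the second bound take $t=0$ and allow inputs on all of $V$. Set $\sigma'_x=1$ on the leftover sites, which adds $o(n)$ to $W$. In each cube, at most $2dk^{d-1}$ sites have any given distance from its complement. The bound follows.
\end{proof}

\section{Existence of the critical constant}\label{app:critical}

Let $d=2$, $\beta=\beta_c$, $L=\eps^{-8/15}$ and $k=\lfloor AL\rfloor$. Equations~(\ref{eq:planar}) and~(\ref{eq:cube}) give
\[
\limsup_{\eps\to0}\,\bigl|L^2\capa-(L/k)^2\Gamma_k\bigr|\le CA^{-1/8}.
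\]
It suffices to show that $\Gamma_k$ has a finite limit for each fixed $A$. Then $L^2\capa$ converges, and its limit is positive by Eq.~(\ref{eq:critlower}).

For a bounded function $h$ on the unit square put $\Phi_k(h)=k^{1/8}\int h(z)\sigma_{\lfloor kz\rfloor}\,dz$. All expectations in this Appendix are under $\mu^0$, unless marked by an input distribution $\pi$. The output densities of the channel defining $\Gamma_k$ are exactly
\[
R_h=e^{a\Phi_k(h)}\big/\E e^{a\Phi_k(h)},\qquad |h|\le1,
\]
where $a=\eps k^{15/8}\to A^{15/8}$. With $F(t)=t\ln t$, the mutual information is
\begin{equation}
I=\E_\pi\E F(R_h)-\E F(\E_\pi R_h).
\label{eq:IF}
\end{equation}
The map $R\mapsto\E F(R)$ is uniformly continuous on bounded sets of nonnegative functions in $L^2$, with a modulus independent of the probability space.

By Eq.~(\ref{eq:planar}) and dominated convergence, the covariance kernel of $\Phi_k$ converges in $L^1$ to a multiple of $|z-z'|^{-1/4}$. Equation~(\ref{eq:cov}) then gives $1\le\E e^{s\Phi_k(h)}\le e^{Cs^2}$ for all real $s$ and $|h|\le1$.

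Let $h^{(j)}$ be obtained by averaging $h$ over the cells of a $j\times j$ grid. The function $h-h^{(j)}$ is bounded by $2$ and is orthogonal to the step functions of the grid. Approximating the limiting kernel in $L^1$ by step functions, we get
\[
\lim_{j\to\infty}\limsup_{k\to\infty}\sup_{|h|\le1}\E\,\Phi_k(h-h^{(j)})^2=0.
\]
By the exponential moment bound and H\"older's inequality, the same holds for $\|R_h-R_{h^{(j)}}\|_2$. By Eq.~(\ref{eq:IF}), restricting the input to step functions changes $\Gamma_k$ by an amount that vanishes in this double limit.

For fixed $j$, the $j^2$ values of $\Phi_k$ on the indicators of the cells converge jointly in law. This is the scaling limit of the magnetization field, due to Camia, Garban and Newman \cite{cgn15}. The covariance bound extends it from smooth test functions to indicators. Realize the convergence almost surely. The exponential moment bound then makes $R_h$ converge in $L^2$, uniformly over step functions with $|h|\le1$. By Eq.~(\ref{eq:IF}) the restricted capacity converges to a finite limit. Hence so does $\Gamma_k$, and Eq.~(\ref{eq:critical}) is proved.

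\section{Upper bound in the ordered phase}\label{app:ordered}

\subsection{Local equilibrium under a weak input}

Let $\beta>\beta_c$, and let $\phi$ be the random-cluster measure on $\mathbb Z^d$ \cite{grimmett}. The state $\mu^+$ is obtained from a configuration $\omega$ with law $\phi$ by giving the infinite cluster the sign $+$, and the finite clusters independent fair signs. The measure $\mu$ arises in the same way from the wired measure on $V$. We use three known properties, valid for large $r/\xi$ with $\eta_r=Ce^{-cr/\xi}$.

\begin{itemize}
\item[(P1)] Under any boundary condition on $B_{2r}$, the law of $\omega$ in $B_r$ is within $\eta_r$ of its law under $\phi$, in total variation.
\item[(P2)] With $\phi$-probability at least $1-\eta_r$, at most one cluster of $\omega$ restricted to $B_{2r}$ meets both $B_r$ and $\partial B_{2r}$.
\item[(P3)] $m_r\le(1+\eta_r)\,m_*$.
\end{itemize}

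For $d\ge3$ we set $\xi=1$ and let the constants depend on $\beta$. Then (P2) is due to Pisztora and Bodineau \cite{pisztora}, and (P1) and (P3) follow from Ref.~\cite[Corollary~1.4 and Eq.~(1.10)]{dgr}.

For $d=2$, $\xi$ is as in Eq.~(\ref{eq:planar}) and the constants are absolute. Indeed, under any boundary condition on $B_{2r}$,
\begin{equation}
\Pr(\text{a dual-open path joins }B_r\text{ to }\partial B_{2r})\le Ce^{-cr/\xi};
\label{eq:dual}
\end{equation}
see Ref.~\cite[Theorem~1.3 and Sec.~2.4]{dcm}, and use monotonicity for large $\beta$. Thus an annulus of scale $r$ contains an open circuit with high probability, which gives (P1) and (P2). Conditioning on the outermost such circuit gives $\phi(0\leftrightarrow\partial B_{r/2})\ge(1-\eta_r)m_r$. The FKG inequality, applied with a circuit in $B_{r/2}$ joined to infinity, gives $m_*\ge(1-\eta_r)\phi(0\leftrightarrow\partial B_{r/2})$. This is (P3).

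The next lemma transfers estimates from the undriven plus phase to arbitrary inputs.

\begin{lem}\label{lem:transfer}
Let $F$ be an event that depends on the spins in $B_{5r}$ and is invariant under $\sigma\mapsto-\sigma$. Let $F_z$ be its translate by $z$. Summing over $z\in r\mathbb Z^d$ with $z+B_{20r}\subset V$, we have
\[
\sum_z\mu_\theta(F_z)\le CD_\theta+C\,[\mu^+(F)+\eta_r]\,n/r^d .
\]
\end{lem}

\begin{proof}
Split the points $z$ into boundedly many classes, in each of which the boxes $z+B_{20r}$ are disjoint, and fix one class. Let $H_z$ be the event in (P2) for the boxes $z+B_{5r}$ and $z+B_{10r}$.

Under $\mu$, condition on $\omega$ and on the signs of all clusters not contained in the interior of one of the boxes $z+B_{10r}$. The events $F_z$ are then independent. On $H_z$, at most one cluster meeting $z+B_{5r}$ has a prescribed sign. By the symmetry of $F$, that sign does not affect the probability of $F_z$. This probability is therefore a function $p_z$ of $\omega$ in $z+B_{10r}$, and it is the same function for $\mu$ and for $\mu^+$. Put $p_z=1$ outside $H_z$.

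By (P1) and (P2), the mean of $p_z$ given $\omega$ outside $z+B_{20r}$ is at most $\mu^+(F)+2\eta_r$. Hence
\[
\ln\E_0\exp\Big(\sum_z1_{F_z}\Big)\le\ln\E\prod_z(1+2p_z)\le2\,[\mu^+(F)+2\eta_r]\,n/r^d .
\]
Apply Eq.~(\ref{eq:dv}) and sum over the classes.
\end{proof}

Under $\mu^+$, the function $g_x$ defined with the full cube $\hat Q$ has mean $m_*$ and is at most $m_r$. By (P3),
\begin{equation}
\E_{\mu^+}|g_x-m_*|\le2m_*\eta_r .
\label{eq:gplus}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:general}(b) and of Eq.~(\ref{eq:window})}

Put $\tilde\eps=\eps m_*\xi^d$. We show that, if $\tilde\eps$ is below a small constant,
\begin{equation}
\capa\le C\xi^{-d}\,\tilde\eps^{\,2-1/d}\ln^d(1/\tilde\eps).
\label{eq:coarse}
\end{equation}
For $d=2$ all constants in the argument are absolute.

Take $r=\lceil K\xi\ln(1/\tilde\eps)\rceil$, with a constant $K$ so large that $\eta_r\le\tilde\eps^3$. Put $\zeta=\eps m_*r^d\asymp\tilde\eps\ln^d(1/\tilde\eps)$. We have $\chi_{2r}\le Cm_*^2r^d$. This is trivial for $d\ge3$, and follows from Eq.~(\ref{eq:planar}) for $d=2$. Equation~(\ref{eq:Dbound}) gives $D_\theta\le C\zeta n/r^d$ for large $N$.

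Call a block $Q$ good if there is a sign $s$ such that
\[
\sum_{x\in Q'}|g_x-sm_*|\le\tilde\eps\,m_*r^d\qquad\text{for every block }Q'\subset\hat Q.
\]
By Eq.~(\ref{eq:gplus}), a block is bad with $\mu^+$-probability at most $C\tilde\eps^2$. By Lemma~\ref{lem:transfer}, the expected fraction of bad blocks is at most $C\zeta$ under every input. Here and below we discard a boundary layer of $o(n)$ sites. Label each block by the sign of $\sum_{x\in Q}g_x$. A good block has the same label as its neighbors. The number $b$ of adjacent pairs with different labels therefore has mean at most $C\zeta n/r^d$.

Group the blocks into cubes of $k^d$ blocks, where $k=\lceil\zeta^{-1/d}\rceil$. Let $U$ list the majority label of each group, with ties resolved as $+$. Let $a(U)$ be $m_*$ times that label. By the discrete isoperimetric inequality in a cube, at most $Ckb$ blocks disagree with their group. Hence
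\[
\eps\,\E\|g-a(U)\|_1\le C\eps m_*n\,(\tilde\eps+\zeta+k\zeta)\le Ck\zeta^2n/r^d .
\]
The same isoperimetric inequality shows that two adjacent groups with different labels contain at least $ck^{d-1}$ disagreeing pairs of blocks. Order the groups along a path of neighbors. The average probability of a change of label at one step is at most $C\zeta k$. By subadditivity and concavity of entropy,
\[
H(U)\le C\zeta k^{1-d}\ln(1/\zeta)\,n/r^d .
\]
Finally, $\eps^2\chi_{2r}\le C\zeta^2/r^d$. Lemma~\ref{lem:upper} gives $\capa\le Cr^{-d}\zeta^{2-1/d}\ln(1/\zeta)$. This is Eq.~(\ref{eq:coarse}), and it proves Theorem~\ref{thm:general}(b).

Now let $d=2$ and $L=\eps^{-8/15}$, and let $c_0$ be a small absolute constant. There are three cases.
\begin{itemize}
\item If $\xi\ge c_0L$, use Eq.~(\ref{eq:Dbound}) with $r=\lceil L\rceil$. Equation~(\ref{eq:planar}) and monotonicity in $\beta$ give $m_r\le CL^{-1/8}$ and $\chi_{2r}\le CL^{7/4}$. Thus $L^2\capa\le C$.
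\item If $\xi<c_0L$ and $\beta<\beta_c$, Theorem~\ref{thm:general}(a) gives $L^2\capa\le C(\xi/L)^{7/4}$.
\item If $\xi<c_0L$ and $\beta>\beta_c$, then $\tilde\eps\asymp(\xi/L)^{15/8}$. Equation~(\ref{eq:coarse}) gives $L^2\capa\le C(\xi/L)^{13/16}\ln^2(L/\xi)\le C(\xi/L)^{3/4}$.
\end{itemize}
This proves Eq.~(\ref{eq:window}) and completes the proof of Theorem~\ref{thm:critical}.

\section{Information carried by domain walls}\label{app:walls}

Fix $d=2$ and $\beta>\beta_c$. Constants may depend on $\beta$. We take $\eps$ small and then $N$ large. Put
\[
\ell=\eps^{-2/3}\lambda^{1/3},\qquad
\delta=\eps^{5/3}\lambda^{2/3},\qquad\text{so that}\qquad
\eps^2\ell^3=\lambda,\qquad \delta=\eps\lambda/\ell=\eps^3\ell^2 .
\]
Let $r=\lceil K\lambda\rceil$, with $K$ so large that each error of the form $Ce^{-cr}$ below is at most $\eps^{10}$.

\subsection{Surface tension and the variational formula}

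Let $G^*$ be the two-point function on the dual lattice at the coupling $\beta^*<\beta_c$ given by $\tanh\beta^*=e^{-2\beta}$. The surface tension $\tau$ is a norm on $\mathbb R^2$, smooth away from the origin, which satisfies \cite{pv99,civ}
\begin{gather}
c\,(1+|x|)^{-1/2}e^{-\tau(x)}\le G^*(x)\le e^{-\tau(x)},\label{eq:oz}\\
\tau(x)+\tau(y)-\tau(x+y)\ge c\,(|x|+|y|-|x+y|).\nonumber
\end{gather}
Consequently, if $|y-x|\le\ell$ and $z$ is at distance $w\le\ell$ from the segment $[x,y]$, then
\begin{equation}
\tau(z-x)+\tau(y-z)\ge\tau(y-x)+c_1w^2/\ell .
\label{eq:tri}
\end{equation}
We take $c_1>0$ so small that also $c_1|x|\le\tau(x)$.

Identify each site with the unit square centered at it, so that $V$ becomes a square of side $N$. A \emph{polygon system} $S$ is a finite, possibly empty, family of closed polygons whose vertices are dual sites of this square. Each polygon has at least two sides. All its sides have length at most $\ell$, and all but the last have length at least $\ell/4$. Crossings are allowed. We record $S$ by its multiset of directed sides.

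Let $|S|$ be the number of sides and $\tau(S)$ their total length in the norm $\tau$. Then $\tau(S)\ge c\ell|S|$. Let $u_S=\pm1$ be the parity of the total winding number of $S$ around a point, with $u_S=1$ far away. When a function on the plane is used as a vector in $\mathbb R^V$, it is averaged over the unit squares. Define
\[
\Psi(\theta)=\max_S\,[m_*\theta\cdot u_S-\tau(S)].
\]
The next two subsections prove that
\begin{equation}
|\Lambda(\theta)-\Psi(\theta)|\le C\delta n\qquad\text{for all }\theta\in[-\eps,\eps]^V .
\label{eq:var}
\end{equation}

\subsection{Lower bound on the free energy}

\begin{lem}\label{lem:lowerfree}
For every admissible $\theta$, $\Lambda(\theta)\ge\Psi(\theta)-C\delta n$.
\end{lem}

\begin{proof}
Let $S$ attain $\Psi(\theta)$. Comparison with the empty system gives $\tau(S)\le2\eps n$, so $\lambda|S|\le C\delta n$. We construct a spin distribution whose domain walls follow $S$.

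\emph{One side.} Thicken a side $[x,y]$ by $K_1\sqrt{\ell\lambda}$ in all directions to form a rectangle $T$. Let $G^*_T$ be the dual correlation in $T$ with free boundary condition. Turn on the couplings across $\partial T$ continuously. The Lebowitz and Griffiths inequalities give
\[
G^*(y-x)-G_T^*(x,y)\le\beta^*\sum_{(z,z')}G^*(z-x)\,G^*(y-z'),
\]
where the sum is over the dual edges crossing $\partial T$, in both orientations. By Eqs.~(\ref{eq:oz}) and~(\ref{eq:tri}), the right side is at most $C\ell\,\eps^{cK_1^2}e^{-\tau(y-x)}$. For a large constant $K_1$ it follows that
\begin{equation}
\phi(\text{a dual-open path joins $x$ to $y$ in }T)\ge G^*_T(x,y)\ge\eps\,e^{-\tau(y-x)} .
\label{eq:tube}
\end{equation}

\emph{All sides.} Anchor each side at its initial point, except that the last side of a polygon is anchored at its final point. Tile the plane by squares of side $\ell$. In each square, at least half of the anchored sides have length at least $\ell/4$. Call a square crowded if more than $k_0$ sides are anchored in it, and let $n_c$ be the number of crowded squares.

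For each side anchored in an uncrowded square, require the event in Eq.~(\ref{eq:tube}). For each crowded square, choose a dual-lattice square $T$ of side at most $5\ell$ whose interior contains all the sides anchored there. Require that $\partial T$ be dual-open, which has probability at least $e^{-40\beta\ell}$. Choose the constant $k_0$ so that the sides anchored in a crowded square have total $\tau$-length at least $(40\beta+1)\ell$. By the FKG inequality, the intersection $A$ of all these events satisfies
\begin{equation}
-\ln\phi(A)\le\tau(S)+\lambda|S|-\ell n_c .
\label{eq:costA}
\end{equation}

On $A$, two sites that lie outside all the rectangles $T$ and in the same open cluster have the same value of $u_S$. To see this, replace each side anchored in an uncrowded square by its dual-open path. This does not change winding numbers outside the rectangles. An open path between the two sites crosses none of these dual paths. It also cannot enter a square whose boundary is dual-open, so it misses the remaining sides. In particular, $u_S=1$ on the infinite cluster outside the rectangles.

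\emph{Counting the large clusters.} Enlarge every rectangle by $10r$ in all directions. The enlarged rectangles have total area $\mathcal A\le C\ell\sqrt{\ell\lambda}\,|S|+C\ell^2n_c$. Since $\eps\ell\to0$,
\begin{equation}
2\eps\mathcal A\le C\lambda|S|+\ell n_c .
\label{eq:area}
\end{equation}
Let $O$ be their complement in the open square obtained by enlarging $V$ by $20\ell$. Each square of the tiling meets boundedly many rectangles, so the lines through their edges cut it into boundedly many convex cells. Only $C|S|$ squares meet a rectangle. Therefore $O$ has at most $C|S|+1$ components.

Call a site $x$ \emph{far} if its unit square meets $O$. Then $x+B_{5r}$ misses all the original rectangles. Call $x$ \emph{regular} if $x+B_{2r}$ contains no dual-open path of diameter at least $r/4$. By (P1), (P3) and Eq.~(\ref{eq:dual}), every far site satisfies
\begin{equation}
\phi(x\text{ is not regular}\,|\,A)\le\eps^{10},\qquad
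|\phi(x\leftrightarrow x+\partial B_{r/2}\,|\,A)-m_*|\le\eps^{10}.
\label{eq:far}
\end{equation}
If $x$ is regular, then $x+B_r$ has an open crossing. Moreover, all open paths of diameter at least $r/2$ in $x+B_{r+1}$ lie in one cluster $\mathcal K_x$. Otherwise a dual circuit separating two of them would violate regularity. It follows that $\mathcal K_x=\mathcal K_y$ for regular sites that are neighbors, diagonal neighbors included.

With this adjacency, the far sites form at most $C|S|+1$ components, and deleting one site adds at most eight. Given $A$, the expected number of distinct clusters $\mathcal K_x$ of far regular sites is thus at most $C|S|+\eps^2n$.

\emph{The spins.} Sample $\omega$ from $\phi(\cdot|A)$. For each far regular $x$, give $\mathcal K_x$ the sign $u_S(x)$, and give the infinite cluster the sign $+$. These assignments are consistent by the winding argument above. Give the other clusters independent fair signs, and call the resulting spin law $\nu$. Each prescribed sign costs at most $\ln2$ in divergence, so
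\[
\kl{\nu}{\mu^+}\le-\ln\phi(A)+C|S|+\eps^2n.
\]
A far regular site $x$ has spin $u_S(x)$ if it is connected to $x+\partial B_{r/2}$, and a fair spin otherwise. By Eq.~(\ref{eq:far}),
\[
\theta\cdot\E_\nu\sigma\ge m_*\theta\cdot u_S-2\eps\mathcal A-\eps^2n.
\]
Equations~(\ref{eq:dv}), (\ref{eq:costA}) and~(\ref{eq:area}) now give
\[
\ln\E_{\mu^+}e^{\theta\cdot\sigma}\ge m_*\theta\cdot u_S-\tau(S)-C\lambda|S|-2\eps^2n\ge\Psi(\theta)-C\delta n.
\]
Finally, $\mu$ and the marginal of $\mu^+$ on $V$ differ by a factor $e^{O(N)}$.
\end{proof}

\subsection{Skeletons and the upper bound on the capacity}

Draw the dual edges that separate unequal spins. At a vertex of degree four, pair the northern edge with the eastern one and the southern edge with the western one. This splits the edges into closed trails, the contours. We coarse-grain them by the skeleton method of Ref.~\cite{dks}. The following estimate is a variant of the random-line inequalities of Pfister and Velenik \cite{pv97}.

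\begin{lem}\label{lem:lines}
Let $(x_i,y_i)$, $i=1,\dots,k$, be pairs of dual sites. The $\mu$-probability that some family of whole contours can be cut into $k$ arcs, the $i$th running from $x_i$ to $y_i$, is at most $\prod_i8e^{-\tau(y_i-x_i)}$.
\end{lem}

\begin{proof}
For a set $\mathcal G$ of dual edges, let $Z(\mathcal G)$ be the sum of $e^{-2\beta|E|}$ over its subgraphs $E$ with all degrees even. Let $\mathcal G_0$ be the full dual box. Under $\mu$, the set of contour edges equals $E$ with probability $e^{-2\beta|E|}/Z(\mathcal G_0)$.

An arc $\gamma$ of a contour uses paired edges whenever it passes through a vertex that it visits more than once, its ends included. We sum only over trails with this property. Let $\Delta(\gamma)$ consist of the edges of $\gamma$ and of all edges at the vertices that $\gamma$ passes along unpaired edges. Such vertices have degree two in the configuration, so the other arcs and contours avoid $\Delta(\gamma)$. With $\mathcal G_i=\mathcal G_{i-1}\setminus\Delta(\gamma_i)$, the probability is at most
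\[
\sum_{\gamma_1\subset\mathcal G_0}\cdots\sum_{\gamma_k\subset\mathcal G_{k-1}}\ \prod_{i=1}^ke^{-2\beta|\gamma_i|}\frac{Z(\mathcal G_i)}{Z(\mathcal G_{i-1})}.
\]
The union of $\gamma_i$ with an even subgraph of $\mathcal G_i$ is a term of the high-temperature expansion of $\langle\sigma_{x_i}\sigma_{y_i}\rangle$ on $\mathcal G_{i-1}$ at coupling $\beta^*$. This union determines $\gamma_i$ once we know its first edge and whether it stops at its first or second arrival at $y_i$. Indeed, at each vertex one follows the paired edge if it is present, and the only other edge if not. The sum over $\gamma_i$ is therefore at most $8G^*(y_i-x_i)$, by the Griffiths inequality. Sum in the order $i=k,\dots,1$ and use Eq.~(\ref{eq:oz}).
\end{proof}

Call a contour \emph{small}, \emph{medium} or \emph{large} if its diameter lies in $[0,r)$, $[r,\ell)$ or $[\ell,\infty)$, respectively. Let $s_x=\pm1$ be the parity of the number of medium and large contours surrounding $x$. Equivalently, $s_x$ is $\sigma_x$ with one change of sign for each small contour surrounding $x$. It is thus a local function, odd under spin reversal. Contour edges are dual-open in the random-cluster coupling, so $\mu^+(s_x\ne1)\le\eps^{10}$ by Eq.~(\ref{eq:dual}).

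By Eq.~(\ref{eq:gplus}), the event $\sum_{x\in Q}|g_x-m_*s_x|>\eps r^2$ has $\mu^+$-probability at most $\eps^2$. Apply Lemma~\ref{lem:transfer} to this event, using $D_\theta\le2\eps n$. Together with the last assertion of Lemma~\ref{lem:upper}, this gives
\begin{equation}
\eps\,\E_\theta\|g-m_*s\|_1+\eps\,\|\E_\theta\sigma-m_*\E_\theta s\|_1\le C\eps^2r^2n\le\delta n .
\label{eq:bulk}
\end{equation}

Traverse each large contour from a vertex chosen by a fixed rule. End the current arc when it first reaches distance at least $\ell/2$ from its starting point, or when the traversal is complete. The chords of these arcs form a polygon system $S=S(\sigma)$. Let $w_i\le\ell$ be the largest distance of the $i$th arc from its chord, and put
\[
P=\sum_i\frac{w_i^2}{\ell}+\sum_{\gamma\text{ medium}}{\rm diam}\,\gamma .
\]
The functions $s$ and $u_S$ agree outside the $w_i$-neighborhoods of the chords and the convex hulls of the medium contours. Since $\eps^2\ell^3=\lambda$ and $\eps\ell\to0$,
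\begin{equation}
\eps\|s-u_S\|_1\le C\eps\ell\Big(\sum_iw_i+\sum_{\gamma\text{ medium}}{\rm diam}\,\gamma\Big)\le\frac{c_1}{2}P+C\lambda|S| .
\label{eq:su}
\end{equation}

We claim that, without input,
\begin{equation}
\E_0\exp\big[\tau(S)+c_1P-5\lambda|S|\big]\le e^{4\eps^2n}.
\label{eq:mgf}
\end{equation}
For each arc record the triple $(x,z,y)$ formed by its ends and a vertex $z$ farthest from its chord. Cut the arc at $z$; if $w_i=0$, take $z=x$ and make no cut. For each medium contour record two vertices $(p,q)$ realizing its diameter, and cut it there. The exponent in Eq.~(\ref{eq:mgf}) is determined by the multiset of these records.

By Lemma~\ref{lem:lines} and Eq.~(\ref{eq:tri}), a multiset contributes at most a product of factors, namely $64\eps^5$ for each triple and $64e^{-\tau(p-q)}$ for each pair. There are at most $Cn\ell^4$ possible triples, and the pairs have $|p-q|\ge r$. The factors of all possible records therefore sum to at most $2\eps^2n$. Summing over multisets, and using $(1-t)^{-1}\le e^{2t}$ for $0\le t\le1/2$, proves Eq.~(\ref{eq:mgf}).

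Equations~(\ref{eq:dv}) and~(\ref{eq:mgf}) give
\begin{equation}
\E_\theta\big[\tau(S)+c_1P-5\lambda|S|\big]\le D_\theta+4\eps^2n .
\label{eq:skel}
\end{equation}
Since $D_\theta\le2\eps n$, $\tau(S)\ge c\ell|S|$ and $\ell\gg\lambda$, it follows that $\lambda\E_\theta|S|\le C\delta n$. By Eqs.~(\ref{eq:bulk}) and~(\ref{eq:su}),
\[
D_\theta=\theta\cdot\E_\theta\sigma-\Lambda(\theta)\le\E_\theta\Big[m_*\theta\cdot u_S+\frac{c_1}2P\Big]-\Lambda(\theta)+C\delta n .
\]
Substituting into Eq.~(\ref{eq:skel}) yields
\[
\Lambda(\theta)+\frac{c_1}{2}\E_\theta P\le\E_\theta[m_*\theta\cdot u_S-\tau(S)]+C\delta n\le\Psi(\theta)+C\delta n .
\]
Together with Lemma~\ref{lem:lowerfree}, this proves Eq.~(\ref{eq:var}). It also proves $\E_\theta P\le C\delta n$, so the contours stay close to their chords under every admissible input.

Now apply Lemma~\ref{lem:upper} with $U=S$ and $a(U)=m_*u_S$. Equations~(\ref{eq:bulk}) and~(\ref{eq:su}) give $\eps\,\E\|g-a(U)\|_1\le C\delta n$. There are at most $Cn\ell^2$ possible sides, so $\sum_S\eps^{5|S|}\le e^{\eps^2n}$. Hence
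\[
H(S)\le5\lambda\,\E|S|+\eps^2n\le C\delta n .
\]
Finally, $\eps^2\chi_{2r}\le C\eps^2\lambda^2\le\delta$. Thus $\capa\le C\delta$, which is the upper bound in Theorem~\ref{thm:ordered}.

\subsection{A code written on the walls}

We use small bumps on smooth curves, as in lower bounds for boundary estimation \cite{korostelev}. Choose coordinates $(x,y)$ so that $V=[0,N]^2$. Fix a smooth function $\rho$ supported in $(-1/4,1/4)$, with $0\le\rho\le1$ and $\rho(0)=1$. Put $W=1/(a\eps)$ and $p=K_2\ell$. The small constant $a\le1$ and then the large constant $K_2$ are chosen below.

Let $M$ be the largest even integer with $(M+1)W\le N$. A word $z$ consists of $k=M\lfloor N/p\rfloor\sim a\eps n/p$ bits $z_{ji}\in\{0,1\}$. It defines the curves
\[
y_j(x)=jW+a\eps p^2\sum_{i=1}^{\lfloor N/p\rfloor}z_{ji}\,\rho(x/p-i+\tfrac12),\qquad j=1,\dots,M.
\]
For small $\eps$ we have $|y_j-jW|\le W/8$, $|y_j'|\le1$ and $|y_j''|\le Ca\eps$. Let $E_z$ be the union of the stripes $y_{2j-1}(x)<y<y_{2j}(x)$. The input $\theta_z$ is obtained by averaging $\eps(1-2\cdot1_{E_z})$ over the unit squares. Put $T_z=\sum_j\int_0^N\tau(1,y_j')\,dx$. The constants $C$ below do not depend on $K_2$.

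The curves meet at most $C\eps n$ unit squares. For any polygon system $S$, with $E=\{u_S=-1\}$, we therefore have
\begin{equation}
\theta_z\cdot u_S=\eps n-2\eps\,|E\triangle E_z|+O(\eps^2n),
\label{eq:overlap}
\end{equation}
where $|\cdot|$ denotes area.

Inscribe polygons with sides of length about $\ell/2$ in the boundaries of the stripes, and round their vertices to dual sites. The resulting system has
\[
|S|\le C\eps n/\ell,\qquad\tau(S)\le T_z+C|S|+O(N),\qquad|E\triangle E_z|\le C(\eps\ell^3+\ell)|S|.
\]
By Eq.~(\ref{eq:overlap}),
\begin{equation}
\Psi(\theta_z)\ge m_*\eps n-T_z-C\delta n .
\label{eq:psilow}
\end{equation}

To compare with all other systems we use a calibration. Define the differential form
\[
\alpha=\sum_{j=1}^M(-1)^{j+1}\rho\Big(\frac{y-y_j(x)}{W}\Big)\,\nabla\tau(1,y_j'(x))\cdot(dx,dy).
\]
Its terms have disjoint supports and $\tau$ is a norm, so $|\alpha(v)|\le\tau(v)$ for every vector $v$. Along the curves, oriented as the boundary of $E_z$, we have $\alpha(v)=\tau(v)$ for the tangent vector $v$. Differentiation gives $|d\alpha|\le C(1/W+\max|y_j''|)\le Ca\eps$. Fix $a$ so that $|d\alpha|\le m_*\eps$.

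For any $S$, the boundary of $E=\{u_S=-1\}$ lies in the sides of $S$. Stokes' theorem gives
\[
\tau(S)\ge\int_Ed\alpha\ge\int_{E_z}d\alpha-m_*\eps|E\triangle E_z|=T_z-m_*\eps|E\triangle E_z|+O(N).
\]
With Eq.~(\ref{eq:overlap}) this becomes
\[
m_*\theta_z\cdot u_S-\tau(S)\le m_*\eps n-T_z-m_*\eps|E\triangle E_z|+C\delta n .
\]
Average this inequality over two words $z,z'$, use $|E\triangle E_z|+|E\triangle E_{z'}|\ge|E_z\triangle E_{z'}|$, and maximize over $S$. Equations~(\ref{eq:psilow}) and~(\ref{eq:var}) then bound the Bhattacharyya distance between the two responses:
\begin{align*}
d_B(z,z')&\equiv-\ln\sum_\sigma\sqrt{f(\sigma|\theta_z)f(\sigma|\theta_{z'})}
=\frac{\Lambda(\theta_z)+\Lambda(\theta_{z'})}2-\Lambda\Big(\frac{\theta_z+\theta_{z'}}2\Big)\\
&\ge\frac{m_*\eps}{2}\,|E_z\triangle E_{z'}|-C\delta n .
\end{align*}
Each differing bit contributes area $a\eps p^3\int\rho$. If at least $k/4$ bits differ, the first term on the last line is at least $c\,\eps^3p^2n=cK_2^2\delta n$. Fix $K_2$ so large that $d_B(z,z')\ge\delta n$ for all such pairs.

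Finally, let $z$ and $z'$ be independent and uniform. They differ in fewer than $k/4$ bits with probability at most $e^{-k/8}$. Mutual information is at least the cutoff rate of the same input distribution \cite{gallager}, so
\[
I(\Theta;\sigma)\ge-\ln\E\,e^{-d_B(z,z')}\ge-\ln\big(e^{-k/8}+e^{-\delta n}\big).
\]
Since $k\asymp\delta n/\lambda$, we obtain $\capa\ge c\delta/\lambda=c\,\eps^{5/3}\lambda^{-1/3}$. This completes the proof of Theorem~\ref{thm:ordered}.

\end{document}
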